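# Adaptive game playing without knowing the value

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a matrix game with $n$ rows is played for $T$ rounds against an arbitrary opponent, and that the row player does not know the matrix. Freund and Schapire [5] analyzed two algorithms for this situation. The first, MW, keeps the *average* loss from rising much above the value $v$ of the game. It may do so by letting good rounds pay for bad ones. In matching pennies, if the opponent switches columns halfway through, MW has loss close to 1 on almost half of the rounds.

The second algorithm, vMW, controls individual rounds. If $\ell_t$ is its loss on round $t$, then

$$\sum_t (\ell_t-v)_+^2\le \tfrac12\ln n, \tag{1}$$

where $x_+=\max\{x,0\}$. But to obtain this guarantee, vMW must be given $v$, which a player who does not know the matrix is unlikely to have.

This paper asks how much that one number is worth. We measure performance by the *excess*

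$$E_p=\sum_{t=1}^T(\ell_t-v)_+^p ,$$

where $p>0$ determines how heavily large losses count. We show that **knowing the value is worth at most a constant factor if and only if $p<\sqrt2$.** With $L=\ln n$ and $\tau=T/L$, the best achievable excess has the following order.

| | value known | value unknown |
|---|---|---|
| $0<p<\sqrt2$ | $L\,\tau^{1-p/2}$ | $L\,\tau^{1-p/2}$ |
| $\sqrt2<p\le 2$ | $L\,\tau^{1-p/2}$ | $L\,\tau^{1/(p+2)}$ |
| $p>2$ | $L$ | $L\,\tau^{1/(p+2)}$ |

The upper bounds hold for all $T\ge L$, and the matching lower bounds for $L\le T\le n^{1/3}$. For example:

- the total loss above the value can be held to $O(\sqrt{T\ln n})$, with no credit for good rounds and no knowledge of $v$;
- without knowledge of $v$, the right side of Eq. (1) must be replaced by $\Theta(T^{1/4}(\ln n)^{3/4})$.

At $p=\sqrt2$, the ratio between the two columns grows at least as fast as $(\ln\tau)^{\sqrt2-1}$ and at most as fast as $(\ln\tau)^{1/\sqrt2}$. We do not determine the exact power of this logarithm.

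The difference is larger still when play never ends. By Eq. (1), vMW has $O(\epsilon^{-2}\ln n)$ rounds with loss at least $v+\epsilon$, for every $\epsilon$ at once. We show that the best such bound without knowledge of $v$ is $(\Theta(1)/\epsilon)^{n/2}$.

Section 2 fixes the model. Section 3 gives an algorithm that restarts vMW at a changing guess of the value and attains the rates in the table. Section 4 compares our problem with earlier work. Section 5 proves the lower bounds, and Section 6 treats unbounded play.

## 2 Playing an unknown game

We use the model of [5]. The matrix $\mathbf M$ has $n\ge2$ rows, finitely many columns, and entries in $[0,1]$. For mixed strategies $\mathbf P$ and $\mathbf Q$ we write $\mathbf M(\mathbf P,\mathbf Q)=\mathbf P^{\mathrm T}\mathbf M\mathbf Q$. The value is $v=\min_{\mathbf P}\max_{\mathbf Q}\mathbf M(\mathbf P,\mathbf Q)$, and $\mathbf P^*$ is a strategy attaining the minimum.

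The row player, or *learner*, knows only $n$ and, when play is bounded, $T$. Round $t$ proceeds as follows:

1. the learner selects $\mathbf P_t$;
2. the *environment*, having seen $\mathbf P_t$, selects $\mathbf Q_t$;
3. the learner sees $\mathbf M(i,\mathbf Q_t)$ for every row $i$ and is charged $\ell_t=\mathbf M(\mathbf P_t,\mathbf Q_t)$.

An algorithm maps the loss vectors seen so far to a mixed strategy. Let $V_p(n,T)$ be the infimum, over algorithms, of the supremum of $E_p$ over matrices and column sequences. Let $V_p^*(n,T)$ be the same quantity for algorithms that are told $v$. Clearly $V_p^*\le V_p$.

For $p\ge1$, choosing $\mathbf P_t$ itself at random cannot help. On any fixed column sequence, Jensen's inequality shows that playing the mean of $\mathbf P_t$ is at least as good.

We keep the notation $L=\ln n$ and $\tau=T/L$, and assume $\tau\ge1$. Constants hidden in asymptotic notation depend only on $p$. The relative entropy is $\mathrm{RE}(\mathbf P\,\|\,\mathbf P')=\sum_i\mathbf P(i)\ln(\mathbf P(i)/\mathbf P'(i))$, and $\|\cdot\|$ is the Euclidean norm.

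## 3 The search algorithm

Our building block is vMW with a slightly simplified step size. A *run at level $u$* starts from the uniform distribution and updates by

$$\mathbf P_{t+1}(i)=\mathbf P_t(i)\,\frac{e^{-\eta_t\mathbf M(i,\mathbf Q_t)}}{Z_t},\qquad \eta_t=4(\ell_t-u)_+ ,$$

where $Z_t$ normalizes. The run is *refuted*, and stops, as soon as the sum of $(\ell_t-u)_+^2$ over its rounds exceeds $L/2$. Thus, for $u\ge0$, every run satisfies

$$\sum_{t\text{ in the run}}(\ell_t-u)_+^2\le L/2+1\le 2L. \tag{2}$$

As we will see, refutation proves that $u$ was too low. Nothing ever proves that a level is too high, since the environment may be withholding its best columns. We therefore give each run a time limit, after which we try a lower level.

The algorithm, which we call sMW (for "search"), takes a *schedule* of integers $m_0,\dots,m_J$ between 1 and $T$, with $m_J=T$. Let $\delta_j=2^{-j}$. The procedure $\mathrm{Search}(a,j)$ is:

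1. Start a new run at level $a+\delta_j$. Continue until it is refuted or has lasted $m_j$ rounds.
2. If the run was refuted, return.
3. Otherwise call $\mathrm{Search}(a,j+1)$, then call $\mathrm{Search}(a+\delta_{j+1},j+1)$, and then return.

Algorithm sMW calls $\mathrm{Search}(0,0)$ and halts at the end of round $T$. It uses $O(n)$ amortized operations per round. We call $j$ the *depth* of a call. No depth exceeds $J$, because $m_J=T$.

**Theorem 1** *Let $p>0$ and $r=\min\{p,2\}$. For any matrix and any sequence of column strategies,* sMW *plays all $T$ rounds and has*

$$E_p\le 2^{p+3}\sum_{j=0}^J\left(m_j\delta_j^p+L\,S_j\right),\qquad S_j=\sum_{k=1}^{K_j}(k\delta_j)^{r-2},$$

*where $K_j$ is the number of calls of depth $j$. These numbers satisfy*

$$K_j\le2^j,\qquad \sum_{j=1}^J m_{j-1}K_j\le 2T. \tag{3}$$

The terms $m_j\delta_j^p$ pay for waiting at levels that are too high, and the terms $LS_j$ pay for restarting. The proof rests on the following form of Eq. (12) of [5].

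**Lemma 2** *A run at level $u\ge v$ is never refuted.*

**Proof:** Hoeffding's bound [8] on the moment generating function of a variable in $[0,1]$ gives $\ln Z_t\le-\eta_t\ell_t+\eta_t^2/8$. Hence

$$\begin{aligned}\mathrm{RE}(\mathbf P^*\,\|\,\mathbf P_{t+1})-\mathrm{RE}(\mathbf P^*\,\|\,\mathbf P_t)&=\eta_t\mathbf M(\mathbf P^*,\mathbf Q_t)+\ln Z_t\\&\le\eta_t(u-\ell_t)+\eta_t^2/8\;=\;-2(\ell_t-u)_+^2 .\end{aligned}$$

The relative entropy is at most $L$ when the run starts and is never negative. ■

A learner who is told $v$ can use a single run at level $v$. This gives Eq. (1). Using Hölder's inequality when $p<2$, we get

$$V_p^*(n,T)\le L\,\tau^{(1-p/2)_+}. \tag{4}$$

**Proof of Theorem 1:** By Lemma 2 and downward induction on $j$, the call $\mathrm{Search}(a,j)$ returns only if $v>a+\delta_j$. So the initial call never returns, and every call that is made has $a\le v$.

A call of depth $j-1$ makes at most two calls of depth $j$, and only after its own run has used $m_{j-1}$ rounds. Different runs use different rounds. This proves Eq. (3).

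Fix $j$ with $K_j\ge1$ and write $\delta=\delta_j$. The runs of depth $j$ have distinct levels, all multiples of $\delta$ and all at most $v+\delta$. For a round of a run at level $u$, let $x=(\ell_t-u)_+\le1$.

At most two of these runs have $u>v-\delta$. On their rounds,

$$(\ell_t-v)_+^p\le(\delta+x)^p\le2^p\max\{\delta,x\}^p\le 2^p\left(\delta^p+\delta^{r-2}x^2\right),$$

since $x^p\le x^r\le\delta^{r-2}x^2$ when $x\ge\delta$. By Eq. (2), they together contribute at most $2^{p+1}(m_j\delta^p+2L\delta^{r-2})$.

Among the remaining runs, the one with the $k$th highest level has $u\le v-k\delta$. On any of its rounds with $\ell_t>v$ we have $x>k\delta$, and so

$$(\ell_t-v)^p\le x^r\le(k\delta)^{r-2}x^2 .$$

This run contributes at most $2L(k\delta)^{r-2}$. Adding the contributions, and using $\delta^{r-2}\le S_j$, completes the proof. ■

It remains to choose the schedule. We always take $J=\lceil\frac12\log_2\tau\rceil$, so that $T\delta_J^p$ and $L\delta_J^{p-2}$ are both $\Theta(L\tau^{1-p/2})$. For $r>1$ we will use

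$$S_j=O\!\left(\delta_j^{r-2}K_j^{r-1}\right). \tag{5}$$

The calculations turn on the sign of

$$\kappa=(r-2)+\sqrt2\,(r-1)=(1+\sqrt2)(r-\sqrt2).$$

Below the threshold, a single schedule serves for every $p$.

**Corollary 3** *With $m_j=\lceil T2^{-\sqrt2(J-j)}\rceil$,* sMW *has $E_p=O(L\tau^{1-p/2})$ for every $0<p<\sqrt2$.*

**Proof:** Let $i=J-j$. Then $m_j\delta_j^p\le\delta_j^p+T\delta_J^p\,2^{-(\sqrt2-p)i}$, and these terms sum to $O(L\tau^{1-p/2})$.

By Eq. (3), $K_j=O(2^{\sqrt2 i})$. If $p>1$, Eq. (5) gives $S_j=O(\delta_J^{p-2}2^{\kappa i})$, with $\kappa<0$. If $p\le1$, comparison with the harmonic sum gives $S_j=O(\delta_J^{p-2}2^{-i}(i+1))$. In both cases $\sum_jS_j=O(\delta_J^{p-2})$. ■

Above the threshold, the search should pass quickly through the first depths.

**Corollary 4** *Let $p>\sqrt2$ and $h=\lceil(\log_2\tau)/(p+2)\rceil$. Set $m_j=1$ for $j<h$, and*

$$m_j=\min\left\{T,\left\lceil T2^{-h+\sqrt2(j-h)}\right\rceil\right\}\quad\text{for }h\le j<J.$$

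*Then* sMW *has $E_p=O(L\tau^{1/(p+2)})$.*

**Proof:** Note that $h\le J$ and that $1-p/2\le1-r/2<1/(p+2)$. Summing geometric series,

$$\sum_jm_j\delta_j^p=O\!\left(1+T2^{-(p+1)h}+T\delta_J^p\right)=O(L\tau^{1/(p+2)}).$$

For $j\le h$, Eq. (5) and $K_j\le2^j$ give $S_j=O(2^j)$. For $j>h$, Eq. (3) gives $K_j=O(1+2^{h-\sqrt2(j-h)})$, so

$$S_j=O\!\left(2^{(2-r)j}+2^h2^{-\kappa(j-h)}\right),$$

now with $\kappa>0$. Therefore $\sum_jS_j=O(2^h+(J+1)\tau^{1-r/2})=O(\tau^{1/(p+2)})$. ■

At the threshold, every depth contributes.

**Corollary 5** *Let $p=\sqrt2$ and $\lambda=(J+1)^{1/p-1}$. With $m_j=\lceil\lambda T2^{-p(J-j)}\rceil$ for $j<J$,* sMW *has*

$$E_p=O\!\left(L\tau^{1-p/2}(1+\ln\tau)^{1/\sqrt2}\right).$$

**Proof:** The terms $m_j\delta_j^p$ sum to $O((1+\lambda J)L\tau^{1-p/2})$, and $S_0=1$.

For $j\ge1$ let $s_j=m_{j-1}K_j/T$, so that $\sum_js_j\le2$ and $K_j\le(s_j/\lambda)2^{p(J-j+1)}$. Since $\kappa=0$, Eq. (5) gives $S_j=O(\delta_J^{p-2}(s_j/\lambda)^{p-1})$. By concavity, $\sum_js_j^{p-1}=O(J^{2-p})$. Finally, both $\lambda(J+1)$ and $\lambda^{1-p}(J+1)^{2-p}$ equal $(J+1)^{1/p}$. ■

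Each of these bounds grows as a positive power of $T$. If $T$ is not known, restarting with doubling horizons therefore costs only a constant factor.

## 4 Relation to optimization and on-line learning

Algorithm vMW is an entropic analogue of Polyak's step size [14], which uses the optimal value of a convex function. There are several ways to dispense with that value, including the level method of Goffin and Kiwiel [6] and the restarts of Hazan and Kakade [7]. Rätsch and Warmuth [15] do the same for the target margin in boosting. The idea of guessing a level and revising the guess comes from this literature.

In those problems, however, each observed objective value is a bound on the optimum, and it is enough to find one good point. In our problem a small loss certifies nothing, and every round counts. Likewise, the suggestion in [5] of passing to a larger game of known value concerns *solving* a game. It is not open to a player whose opponent chooses the columns.

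Loss relative to the value of an unknown game has been studied by Conitzer and Sandholm [3] and, under noisy or bandit feedback, by O'Donoghue, Lattimore and Osband [13], Maiti, Jamieson and Ratliff [11], and Zhang [18]. Their guarantees concern the signed sum, in which good rounds cancel bad ones.

Sums of positive parts, and of their squares, appear as measures of constraint violation in on-line convex optimization; see Yuan and Lamperski [17] and Sinha and Vaze [16]. There, some point is assumed to satisfy all of the constraints, so violation is measured from a known achievable level. This corresponds to our $V_p^*$. We know of no earlier determination of $V_p$.

Lower bounds for a known level are due to Freund and Schapire [5] and, in a related model, to Klein and Young [10]. Part 1 of Theorem 6 is a version of these, included for comparison. The algorithm in Section 6 is Kelley's cutting-plane method [9], which is known to be exponentially slow on some convex functions (see Nesterov [12, Section 3.3]). What we add is that, against an arbitrary opponent, *every* convergent learner is essentially as slow as Kelley's method.

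## 5 Optimality of the rates

We now show that Corollaries 3 and 4 are tight, and that the threshold itself lies on the costly side.

**Theorem 6** *Let $n\ge8$ and $L\le T\le n^{1/3}$. Then:*

1. *for every $p>0$, $\;V_p\ge V_p^*=\Omega(L\tau^{(1-p/2)_+})$;*
2. *for $p>\sqrt2$, $\;V_p=\Omega(L\tau^{1/(p+2)})$;*
3. *for $p=\sqrt2$, $\;V_p=\Omega(L\tau^{1-p/2}(\ln\tau)^{\sqrt2-1})$.*

The environment will make one group of rows slightly better than the rest. If nothing further happens, that group determines the value, so the learner must eventually move its weight there. The environment then inflicts large losses on the group. It repeats this with a fresh group, having raised the value only a little.

The large losses come from the following matrix.

**Lemma 7** *Let $b\ge2$ be a power of two and let $d\ge1$ be an integer. There is a matrix $\mathbf X$ with $b^22^d$ rows, $bd$ columns and entries $\pm1$ such that, for all signs $\sigma_1,\dots,\sigma_{bd}$, some row distribution $\mathbf P$ has $\sigma_s\mathbf X(\mathbf P,s)\le-1/\sqrt{3b}$ for every column $s$.*

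The proof is in the appendix.

Fix $d=\lfloor\frac13\log_2n\rfloor$, so that $L/5\le d\le L/2$ and $T^22^d\le n$. Let $G$ be a group of $b^22^d$ rows, identified with the rows of $\mathbf X$, and let $\gamma=1/(4\sqrt{3b})$.

An *attack on $G$ with base $u\in[\frac14,\frac12]$* is a sequence of $bd$ columns. The $s$th column gives row $i\in G$ the loss

$$u+\gamma+\tfrac14\sigma_s\mathbf X(i,s)\in[0,1].$$

The sign $\sigma_s$ is chosen on the round $t$ when this column is played, so that $\sum_{i\in G}\mathbf P_t(i)\sigma_s\mathbf X(i,s)\ge0$. An attack has two properties:

- **(A)** The rows of $G$ contribute at least $(u+\gamma)\mathbf P_t(G)$ to the learner's loss.
- **(B)** At any time, some distribution on $G$ has loss at most $u$ on all columns of the attack played so far.

Property (B) follows from Lemma 7 by choosing the remaining signs arbitrarily.

We describe the environment adaptively. Since the algorithm is deterministic, this defines a fixed matrix and a fixed sequence of columns.

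**Lemma 8** *Under the conditions of Theorem 6, let $0=\epsilon_0<\epsilon_1<\dots<\epsilon_K\le1/40$ and*

$$R=\frac d{1536}\sum_{k=1}^K\epsilon_k^{p-2}.$$

*Then $V_p\ge R$, provided that*

$$\sum_{k=1}^K\left[\frac d{\epsilon_k^2}+R\left(\frac2{\epsilon_k-\epsilon_{k-1}}\right)^p\right]\le T. \tag{6}$$

**Proof:** Let $b_k$ be the largest power of two not exceeding $1/(768\epsilon_k^2)$. Then

$$b_k\ge2,\qquad b_k\ge\frac1{1536\epsilon_k^2},\qquad\gamma_k:=\frac1{4\sqrt{3b_k}}\ge4\epsilon_k .$$

By Eq. (6), $\sum_kb_k\le T$, so $\sum_kb_k^22^d\le n$. We can therefore choose disjoint groups $G_k$ of $b_k^22^d$ rows. Let

$$u_k=\tfrac12-\epsilon_k,\qquad W_k=\left\lceil R\left(\frac2{\epsilon_k-\epsilon_{k-1}}\right)^p\right\rceil .$$

The environment plays phases $k=K,K-1,\dots,1$, in that order. Throughout phase $k$, all rows outside $G_k$ receive loss $u_{k-1}>u_k$. On $G_k$ it acts as follows.

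- If $\mathbf P_t(G_k)<\frac12$, it *waits*, giving loss $u_k$ to every row of $G_k$.
- Otherwise, it plays the next column of an attack on $G_k$ with base $u_k$.

The phase ends when the attack is complete. The construction stops when phase 1 ends, or earlier if some phase $k$ accumulates $W_k$ waiting rounds. This takes at most $\sum_k(b_kd+W_k)$ rounds, which is at most $T$ by Eq. (6), since $b_kd+1\le d/\epsilon_k^2$. Any remaining rounds use the zero column. The matrix $\mathbf M$ consists of the columns played.

If the construction stops in phase $k$, then $v\le u_k$. Indeed, each earlier phase $k'>k$ gave all of $G_k$ loss $u_{k'-1}\le u_k$. The waiting columns of phase $k$ give it loss $u_k$, and property (B) handles the attack.

Suppose that it stops because of $W_k$ waiting rounds. Each of them has loss at least $u_k+(\epsilon_k-\epsilon_{k-1})/2$, so $E_p\ge R$ by the choice of $W_k$.

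Otherwise, all attacks are completed and $v\le u_1<\frac12$. By property (A), each attack round of phase $k$ has loss at least $u_k+\gamma_k/2\ge\frac12+\epsilon_k$. Hence $E_p\ge\sum_kb_kd\,\epsilon_k^p\ge R$. ■

**Proof of Theorem 6:** For part 1, let $b$ be a power of two with $2\le b\le T/d$. Play a single attack with base $\frac12$, giving loss $\frac12+\gamma$ to the rows outside the group. Include the constant column $\frac12$ in the matrix, and play it on any remaining rounds.

The value is exactly $\frac12$ whatever signs are chosen, so it can be announced in advance. By property (A), $E_p\ge bd\gamma^p=\Omega(Lb^{1-p/2})$. Take $b$ as large as possible if $p<2$, and $b=2$ otherwise.

In parts 2 and 3 we may assume that $\tau$ exceeds any given constant, since part 1 covers bounded $\tau$.

For part 2, let $\epsilon_k=k/(40K)$. Since $p>1$, we have $R=\Theta(LK)$. The left side of Eq. (6) is then $O(LK^2+LK^{p+2})$. So Eq. (6) holds for $K=\lfloor c\tau^{1/(p+2)}\rfloor$, where $c>0$ is a small enough constant, and Lemma 8 gives the result.

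For part 3, let

$$a=1+\frac1{\sqrt2},\qquad K=\lfloor\tau^{1/4}\rfloor,\qquad\theta=\frac{C\ln\tau}{\sqrt\tau},\qquad\epsilon_k=\theta k^a ,$$

where $C$ is a constant to be chosen. Since $a/4<1/2$, we have $\epsilon_K\le1/40$ for large $\tau$. Because $p=\sqrt2$,

$$a(2-p)=1\qquad\text{and}\qquad p(a-1)=1.$$

The first identity makes the sum defining $R$ harmonic, so $R=\Theta(L\theta^{p-2}\ln\tau)$. The second, together with $\epsilon_k-\epsilon_{k-1}\ge\theta k^{a-1}$, bounds the left side of Eq. (6) by

$$O\!\left(L\theta^{-2}+R\,\theta^{-p}\ln\tau\right)=O\!\left(L\theta^{-2}\ln^2\tau\right)=O(T/C^2).$$

The hidden constants do not depend on $C$, so Eq. (6) holds when $C$ is large enough. Substituting $\theta$ into $R$ finishes the proof. ■

Theorem 6, Eq. (4) and Corollaries 3–5 establish the table in Section 1 and the stated bounds at $p=\sqrt2$.

## 6 Playing forever

We now let play continue without end. Call a round *$\epsilon$-bad* if $\ell_t\ge v+\epsilon$. Call an algorithm *convergent* if $\limsup_t\ell_t\le v$ for every matrix and every column sequence. Equivalently, for each $\epsilon>0$ it always has only finitely many $\epsilon$-bad rounds. A learner who is told $v$ can be convergent with at most $L/(2\epsilon^2)$ such rounds, by Eq. (1).

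If only one $\epsilon$ matters, the value is not needed. Use runs at levels $\epsilon/2,\epsilon,3\epsilon/2,\dots$, moving up after each refutation. By Lemma 2, the $k$th highest level used is at most $v+\epsilon-k\epsilon/2$. By Eq. (2), there are then at most $\sum_k8L/(k\epsilon)^2\le14L/\epsilon^2$ bad rounds. This algorithm is not convergent, however, and we show next that convergence has an exponential cost.

### 6.1 A lower bound for convergent algorithms

**Theorem 9** *Let $n\ge3$ and $0<\epsilon\le1/300$. For every convergent algorithm that is not told $v$, there are a matrix with $n$ rows and a column sequence on which at least $(300\epsilon)^{-n/2}$ rounds are $\epsilon$-bad.*

**Proof:** We first build a long list of strategies, each of which can be punished without harming those after it.

Let $D=n-2$ and $\Delta=16\epsilon$. Let $S$ be a maximal subset of $[0,1]^D$ whose points are at pairwise distance at least $\sqrt{\Delta D}$. The balls of this radius around $S$ cover the cube, and each has volume at most $(2\pi e\Delta)^{D/2}$.

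For $x\in S$ and an integer $0\le l\le1/\Delta$, define a row distribution as follows. Its first $D$ coordinates are $x/(2D)$, its next coordinate is

$$\tfrac14\left(1+l\Delta-\|x\|^2/D\right)\in[0,\tfrac12],$$

and its last coordinate holds the remaining mass. List these distributions as $\mathbf A_1,\dots,\mathbf A_K$ in order of nonincreasing $l$. Since $32\pi e<300$,

$$K\ge(2\pi e\Delta)^{-D/2}\Delta^{-1}=2\pi e\,(32\pi e\,\epsilon)^{-n/2}\ge1+(300\epsilon)^{-n/2}.$$

If $\mathbf A_k$ comes from $(x,l)$, let $g_k=(x,1,0)\in[0,1]^n$. For a later $\mathbf A_{k'}$, coming from $(x',l')$,

$$g_k\cdot(\mathbf A_{k'}-\mathbf A_k)=\tfrac14\left((l'-l)\Delta-\|x-x'\|^2/D\right)\le-4\epsilon .$$

The column with entries $c_k(i)=\frac12(1+g_k(i)-g_k\cdot\mathbf A_k)\in[0,1]$ therefore satisfies

$$c_k\cdot\mathbf A_k=\tfrac12,\qquad c_k\cdot\mathbf A_{k'}\le\tfrac12-2\epsilon\quad\text{for }k'>k. \tag{7}$$

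We next lead the learner through the list. Let $\eta=\epsilon/(2K)$ and $u_k=\frac12-2\epsilon+k\eta$. In phase $k=1,\dots,K-1$, the environment acts as follows.

- If $\|\mathbf P_t-\mathbf A_k\|_1>\epsilon$, it picks a row $i$ with $\mathbf P_t(i)-\mathbf A_k(i)\ge\epsilon/(2n)$. It *waits* by playing the column on which each $\mathbf P$ has loss $u_k+\eta(\mathbf P(i)-\mathbf A_k(i))$. All entries of this column lie in $[0,u_{k+1}]$.
- Otherwise, it plays $c_k$ and ends the phase.

By Eq. (7) and the bound on the entries, $\mathbf A_k$ has loss at most $u_k$ on all columns of phases before $k$. It has loss exactly $u_k$ on the waiting columns of phase $k$.

If phase $k$ never ended, the finitely many distinct columns played would form a game of value at most $u_k$. The learner's loss would be at least $u_k+\eta\epsilon/(2n)$ on all but finitely many rounds, contradicting convergence.

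So every phase ends, after which the environment plays the zero column. The strategy $\mathbf A_K$ shows that $v\le u_K=\frac12-\frac32\epsilon$. On each of the $K-1$ rounds that end a phase, the loss is at least $\frac12-\frac12\epsilon\ge v+\epsilon$. ■

### 6.2 Attaining the bound

The exponent $n/2$ is correct. The proof uses two familiar devices: Maurey's sampling argument, and the covering of points displaced along their normals, as in Dudley [4].

**Theorem 10** *Suppose that $\mathbf P_t$, for $t\ge2$, minimizes $\max_{s<t}\mathbf M(\mathbf P,\mathbf Q_s)$. Then for every $\epsilon\in(0,1]$, at most $(400/\epsilon)^{n/2}$ rounds are $\epsilon$-bad. In particular, this algorithm is convergent.*

**Proof:** Consider only $\epsilon$-bad rounds. Let $c_t$ be the loss vector of round $t$, with its mean subtracted from each entry. Then $\|c_t\|\le\sqrt n/2$, and $c_t\ne0$ since $c_t\cdot(\mathbf P_t-\mathbf P^*)\ge\epsilon$. Put

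$$x_t=\sqrt n\,\mathbf P_t,\qquad e_t=c_t/\|c_t\|,\qquad z_t=x_t+e_t .$$

For $s<t$, the choice of $\mathbf P_t$ gives $\mathbf M(\mathbf P_t,\mathbf Q_s)\le v$. Thus $c_s\cdot(\mathbf P_s-\mathbf P_t)\ge\epsilon$, and so

$$e_s\cdot(x_s-x_t)\ge2\epsilon. \tag{8}$$

The empirical distribution of $n$ independent draws from $\mathbf P_t$ has expected squared distance at most $1/n$ from $\mathbf P_t$. There are $\binom{2n-1}n\le4^{n-1}$ possible empirical distributions. So the points $z_t$ lie in $4^{n-1}$ balls of radius 2, within an affine space of dimension $n-1$.

Let $\rho=\sqrt\epsilon$. By the usual volume bound, each of these balls is covered by $(1+4/\rho)^{n-1}$ balls of radius $\rho$. This gives at most $(20/\rho)^{n-1}$ small balls in all.

Suppose that $s<t$ and that $z_s$ and $z_t$ lie in the small ball with center $y$. With $w=x_s-x_t$, Eq. (8) gives

$$\|y-x_t\|^2-\|y-x_s\|^2=\|w\|^2+2(y-z_s)\cdot w+2e_s\cdot w\ge-\rho^2+4\epsilon=3\rho^2 .$$

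Both squared distances on the left lie in $[(1-\rho)^2,(1+\rho)^2]$, an interval of length $4\rho$. Each small ball therefore accounts for at most $1+4/(3\rho)\le20/\rho$ rounds, and the total is at most $(20/\rho)^n$. ■

Summing over $\epsilon=1,\frac12,\frac14,\dots$ shows that this algorithm has $E_p$ bounded independently of $T$ whenever $p>n/2$. Thus some restriction on $T$ relative to $n$ is necessary in Theorem 6.

## A Proof of Lemma 7

We combine the standard construction of four-wise independent signs [1] with the fourth moment method [2].

Let $F$ be the field with $b$ elements, and let $\chi:F\to\{\pm1\}$ be a nontrivial additive character. Index the rows by $(\alpha,\beta,z)\in F\times F\times\{\pm1\}^d$ and the columns by $(x,k)\in F\times\{1,\dots,d\}$. The corresponding entry of $\mathbf X$ is

$$z_k\,\chi(\alpha x+\beta x^3).$$

Fix the signs $\sigma$. By the minmax theorem, it suffices to find, for each column distribution $\mathbf Q$, a row $i$ with $\sum_s\mathbf Q(s)\sigma_s\mathbf X(i,s)\le-1/\sqrt{3b}$.

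Put $w_k(x)=\mathbf Q(x,k)\sigma_{(x,k)}$, so that $\sum_k\|w_k\|_1=1$. For uniformly random $(\alpha,\beta)$, let

$$Y_k=\sum_{x\in F}w_k(x)\chi(\alpha x+\beta x^3).$$

Orthogonality of characters gives $\mathrm E\,Y_k^2=\|w_k\|^2$. It also shows that $\mathrm E\,Y_k^4$ is the sum of $w_k(x_1)\cdots w_k(x_4)$ over the quadruples with $\sum_jx_j=0$ and $\sum_jx_j^3=0$. In characteristic two,

$$x_1^3+x_2^3+x_3^3+(x_1+x_2+x_3)^3=(x_1+x_2)(x_2+x_3)(x_1+x_3),$$

so each such quadruple splits into two equal pairs. Hence $\mathrm E\,Y_k^4\le3\|w_k\|^4$.

Hölder's inequality, in the form $\mathrm E\,Y_k^2\le(\mathrm E|Y_k|)^{2/3}(\mathrm E\,Y_k^4)^{1/3}$, now gives

$$\mathrm E|Y_k|\ge\frac{\|w_k\|}{\sqrt3}\ge\frac{\|w_k\|_1}{\sqrt{3b}}.$$

So some $(\alpha,\beta)$ has $\sum_k|Y_k|\ge1/\sqrt{3b}$. Choose each $z_k$ so that $z_kY_k=-|Y_k|$. The row $(\alpha,\beta,z)$ then has $\sum_kz_kY_k\le-1/\sqrt{3b}$, as required. ■
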